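# Rubik Tables Without Preparation

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ items fill $N$ cells and only a limited number of them can be permuted together, rearrangement proceeds in rounds of parallel shuffles. The Rubik Table algorithm and the related Beneš recursion use up to nearly half of their rounds for preparation. With shuffles of size $d$, they handle $d^2$ items in three rounds and $d^R$ items in $2R-1$ rounds. We ask whether a typical instance needs any preparation.

For every fixed $k\ge3$ and all large $N$, we construct a *twisted* table that needs none. It consists of $k$ fixed partitions of the cells into blocks of size $O((N\log N)^{1/k})$. One round of shuffles per partition solves all but a $1/N$ fraction of the instances exactly, with no empty cell, and the shuffles can be found in randomized polynomial time. The block size is optimal up to a factor depending on $k$. In particular, three rounds can handle $\Theta(d^3/\log d)$ items in the typical case, against $\Theta(d^2)$ in the worst case.

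On the ordinary table of fixed dimension $R$ and growing side $n$, almost every instance still needs $2R-1$ rounds. Counted in line shuffles, however, its worst case is $(2R-1-o(1))n^{R-1}$, while $(R+2+o(1))n^{R-1}$ suffice for almost every instance.

## 1 Introduction

Densely packed storage and fully loaded switching fabrics share a difficulty: every position is occupied, so an item can advance only by displacing another. Szegedy and Yu [1] model this situation by a *Rubik Table*, an $n\times n$ array in which a shuffle permutes one row or one column. Three rounds of $n$ shuffles sort any such table. Two rounds correct the two coordinates of each item. The first round, which they call *preparation*, corrects nothing and serves to keep the other two from jamming.

In dimension $R$, the classical recursion of Beneš [2] uses $R$ correcting rounds and $R-1$ rounds of preparation. In the worst case, no other choice of blocks does essentially better. This suggests a question:

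> Can the blocks be fixed in advance so that almost every instance is solved with one round per dimension?

For straight rows and columns the answer is no, even in the fat tables of [1], whose large depth evens out random fluctuations. Without preparation, the number of items that travel from one slab to another is determined exactly, and a random instance misses that number. The same obstruction rules out any two rounds with blocks of size at most $N/3$.

From three rounds on, the obstruction can be removed. We divide the depth of a fat table into a constant number of layers and relabel the coordinates differently in each layer, using an expander. A local surplus of items can then spread across the table. One further device, a free choice among about $\log N$ parts of the final block, removes the rare large fluctuations. The resulting block size is optimal, including its logarithmic factor.

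In network terms, we study $k$ stages of crossbars joined by exactly $N$ wires between consecutive stages. The best crossbar size we know of in earlier work on this model, even for almost all permutations, is the Beneš value $N^{1/\lceil k/2\rceil}$. Pippenger and Yao [3] obtain rearrangeable networks of depth $k$ with $O(N^{1+1/k}(\log N)^{1/k})$ edges. Their networks are general graphs whose internal vertices may stay idle, and Proposition 2.1 shows that no such worst-case result holds for full tables. Expanders and random choices have long been used in butterfly-like networks [4, 5], where wires are left idle or are shared. Leighton and Plaxton [6] give comparator networks that sort almost all inputs. Constant-depth sorting networks with large comparators are studied in [7].

Two of our techniques have clear precedents. Splitting a graph by applying the local lemma to its connected sets follows Frieze and Molloy [8] and Bilu and Linial [9]. Setting items aside to turn an approximate solution into an exact one is in the spirit of the absorbing method [10].

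Our contributions, for fixed $k\ge 3$ and $R\ge2$, are:

- The least block size with which $k$ fixed rounds solve almost all instances is $\Theta((N\log N)^{1/k})$ (Theorem 3.1 and Proposition 2.2). The constants depend on $k$ and are large.
- On ordinary and fat $R$-dimensional Rubik Tables, almost all instances need $2R-1$ rounds (Proposition 2.3).
- On the ordinary table, the worst case is $(2R-1-o(1))n^{R-1}$ line shuffles. Almost all instances need between $(R-o(1))n^{R-1}$ and $(R+2+o(1))n^{R-1}$ (Theorem 4.1).

Sec. 2 defines the problem, proves the lower bounds on rounds and block size, and lists our tools. Sec. 3 constructs and solves the twisted table. Sec. 4 counts shuffles on the ordinary table, and Sec. 5 discusses open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $a=(1\pm\varepsilon)b$ means $|a-b|\le\varepsilon b$. "Almost all" means a fraction tending to $1$ as the number of cells grows.

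### 2.1 Table Problems and Lower Bounds

**Problem 2.1 ($k$-round table problem).** There are $N$ cells, each holding one item. A *layout* is a sequence $\mathcal P_1,\dots,\mathcal P_k$ of partitions of the cells into *blocks*. Its *width* $d$ is the size of its largest block. In round $t$, the items in each block of $\mathcal P_t$ may be permuted arbitrarily. An *instance* is a permutation $\pi$ of the cells. The layout *solves* $\pi$ if the $k$ rounds can carry the item in each cell $v$ to $\pi(v)$.

The layout may not depend on the instance. The following bound is the analogue of [7, Theorem 3].

**Proposition 2.1 (Lower bound for all instances).** *A layout that solves every instance has $N<2d^{\lceil k/2\rceil}$.*

*Proof.* Fix a cell $v$ and let $t=\lfloor k/2\rfloor$. The item that occupies $v$ after round $t$ starts in a fixed set $X$ of at most $d^t$ cells and ends in a fixed set $Y$ of at most $d^{k-t}$ cells. So $\pi(X)$ meets $Y$ for every $\pi$, which forces $|X|+|Y|>N$. ∎

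**Proposition 2.2 (Lower bound for typical instances).** *For fixed $k\ge3$, a layout with $d^k\le\frac18N\ln N$ solves an $o(1)$ fraction of the instances.*

*Proof.* Pick one cell in each block $P\in\mathcal P_1$, and let $Y_P$ be the set of cells reachable from it in rounds $2,\dots,k$. Then $|Y_P|\le d^{k-1}$, and every solved instance has $\pi(P)\cap Y_P\neq\emptyset$.

Reveal a uniformly random $\pi$ on $\lfloor N/(2d)\rfloor$ blocks, one cell at a time. At least $N/2$ goals always remain unused. Given the earlier blocks, $\pi(P)$ therefore misses $Y_P$ with probability at least
$$(1-2d^{k-1}/N)^d\ge e^{-4d^k/N}\ge N^{-1/2}$$
for large $N$. The solved fraction is at most $\exp(-\lfloor N/(2d)\rfloor N^{-1/2})$. This tends to $0$ because $d\le(N\ln N)^{1/3}$. ∎

**Proposition 2.3 (Two rounds and straight lines fail).** *Each of the following solves only an $O(N^{-1/2})$ fraction of the instances:*

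*(a) a two-round layout of width at most $N/3$;*

*(b) a sequence of at most $2R-2$ rounds, each along one axis, on an $R$-dimensional Rubik Table of side $n\ge2$ and any depth.*

*Proof.* Suppose that a set $X$ of cells is preserved by the rounds up to $t$, and a set $Y$ by the later rounds. The items that start in $X$ and end in $Y$ are exactly those in $X\cap Y$ after round $t$. Hence $|\pi(X)\cap Y|=|X\cap Y|$. If both sets have size between $N/3$ and $2N/3$, this hypergeometric variable takes any given value with probability $O(N^{-1/2})$.

For (a), take unions of blocks of suitable size. For (b), let $X_i$ be the set of cells whose $i$th coordinate is at most $n/2$. If some axis $i$ is unused, take $X=Y=X_i$. Otherwise two axes are each used exactly once, say $i$ in round $t$ and $j$ later. Take $X=X_j$ and $Y=X_i$. ∎

### 2.2 Tools

Graphs may have parallel edges, and $\partial S$ denotes the set of edges with exactly one end in $S$. The *vertex sum* of an edge weighting at $v$ is the total weight of the edges at $v$.

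**(T1) Flows** [11, Ch. 11]. Let a bipartite graph have sides $J,I$, and let $\delta$ be a real function on its vertices with $\delta(J)=\delta(I)$. If $|\delta(S\cap J)-\delta(S\cap I)|\le\lambda|\partial S|$ for all $S$, then some weighting with values in $[-\lambda,\lambda]$ has vertex sums $\delta$. Moreover, if integer vertex sums and integer bounds on the edges can be met by a real weighting, they can be met by an integer one.

**(T2) Expanders.** Every finite set $Z$ has permutations $\sigma_a$, $a\in\mathbb Z_4$, with the following property. Let $H_Z$ be the bipartite graph on two copies of $Z$ in which edge $(z,a)$ joins $z$ on the left to $\sigma_a(z)$ on the right. Then $|\partial S|\ge|S|/4$ whenever $|S|\le|Z|$. Indeed, [12, Theorem 1.1] gives second eigenvalue at most $2\sqrt3$, and $(4-2\sqrt3)/2>1/4$.

**(T3) Concentration** [13, Theorem 2.10]. For a uniformly random $\pi$, the count $|\pi(X)\cap Y|$ differs from its mean $\mu=|X||Y|/N$ by at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2\mu+2\lambda/3))$.

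**(T4) Local lemma** [14, Theorems 1.1 and 3.3]. Let events $E$ depend on independent coins. Suppose that numbers $x_E\in(0,1/2]$ satisfy $\Pr[E]\le x_E\prod(1-x_{E'})$, the product being over the other events that share a coin with $E$. Then some outcome avoids all the events. Running the Moser–Tardos algorithm on a listed subfamily of polynomial size takes expected polynomial time. It avoids all the events except with probability at most the sum of $x_E$ over the unlisted ones.

**Definition 2.1 (Uniform graph).** For a bipartite graph with sides $J,I$, let $\kappa(S)$ count the pairs in $J\times I$ with exactly one member in $S$. The graph is *$(p,\varepsilon)$-uniform* if $|\partial S|=(1\pm\varepsilon)p\,\kappa(S)$ for all $S$. Its *level* is $p\min(|J|,|I|)$.

In such a graph, degrees are $(1\pm\varepsilon)p|I|$ on $J$ and $(1\pm\varepsilon)p|J|$ on $I$. Uniformity survives two kinds of edge-disjoint union. For graphs with the same sides, the values of $p$ add. For graphs with the same $p$ that share one side and have disjoint other sides, $p$ is unchanged.

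Put $\operatorname{vol}S=p|I||S\cap J|+p|J||S\cap I|$, and call $S$ *small* if $\operatorname{vol}S\le p|I||J|$. Every cut has a small side. If $S$ is small and the level is at least $\Delta$, then
$$p\,\kappa(S)\ \ge\ \tfrac12\operatorname{vol}S\ \ge\ \tfrac12\Delta|S|. \tag{1}$$
To see this, let $S$ have densities $\alpha,\beta$ in the two sides. Then $\alpha+\beta\le1$, so $\alpha+\beta-2\alpha\beta\ge(\alpha+\beta)/2$.

## 3 Algorithms for Twisted Rubik Tables

**Theorem 3.1 ($k$-round algorithm for almost all instances).** *For every $k\ge3$ there is a constant $C_k$ such that, for all large $N$, some $k$-round layout on $N$ cells of width at most $C_k(N\ln N)^{1/k}$ solves all but a $1/N$ fraction of the instances. Given the layout and any instance outside an exceptional $1/N$ fraction, a randomized polynomial-time algorithm finds the shuffles with probability $1-o(1)$.*

After defining the layout, we reduce routing to a list of counting conditions. We first satisfy these approximately and then make them exact, one coordinate at a time.

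### 3.1 The Twisted Table

Put $L=k-1$. Fix a power of two $Q>10^4k$, let $\varepsilon=10^{-4}Q^{-L}$, and let $K_0$ be large in terms of $k,Q,\varepsilon$. Let $s$ be the power of two with $\ln N\le s<2\ln N$. Let $m$ be the largest integer for which, with $M=sm$,
$$K:=\frac{N}{4^LM^{k-1}m}\ \ge\ K_0 .$$
For large $N$ we have $K\le2K_0$ and $M\le(Ns)^{1/k}$. Finally, put $U=s\,4^LQ^L$.

Each cell receives coordinates $w\in[M]^{k-1}\times[m]$ and labels $a\in\mathbb Z_4^L$. The pair $(w,a)$ is its *site*. We regard the first coordinate as a pair $w_1=(c,\bar w_1)$, where $c$ is a string of $\log_2s$ bits and $\bar w_1\in[m]$. A *final block* consists of the cells with a given value of $(\bar w_1,w_2,\dots,w_{k-1})$.

To *halve* a set of $r$ elements is to give bit $0$ to $\lceil r/2\rceil$ of them and bit $1$ to the others. We distribute the $N$ cells among the sites as follows.

1. Give the final blocks sizes within $2U$ of their average, all but at most one divisible by $U$.
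2. Assign $c$ within each final block by repeated halving.
3. Spread each resulting part as evenly as possible over the values of $(w_k,a)$.

For large $N$, each site then has between $K-3$ and $K+3$ cells.

Using (T2) on $[M]$ and on $[m]$, define the *twisted coordinates*
$$w'_t=\sigma_{a_t}(w_t)\quad(1\le t\le k-2),\qquad w'_k=\sigma_{a_L}(w_k).$$
The layout is given in Table 1. With $s=1$ and no twisting, round $t$ would shuffle the fat lines along axis $t$.

| Round | The cells of a block agree in |
|---|---|
| $t\le k-2$ | $(w'_1,\dots,w'_{t-1},\,w_{t+1},\dots,w_k)$ |
| $k-1$ | $(w'_1,\dots,w'_{k-2},\,w'_k)$ |
| $k$ | $(\bar w_1,w_2,\dots,w_{k-1})$ |

*Table 1: The rounds of the twisted table.*

Every block consists of $4^LM$ sites. The width is thus at most $(2K_0+3)4^LM=O((N\ln N)^{1/k})$.

### 3.2 From Counts to Shuffles

A *tag* is a tuple $(x;y;a)$, where $x=(x_2,\dots,x_k)$ and $y=(y_1,\dots,y_{k-1})$ are coordinates and $a\in\mathbb Z_4^L$. Bars and primes apply to tags as they do to sites.

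The tag of a cell takes $x$, $y$ and $a$ from its site. The tag of an item takes $x$ from its starting cell and $(\bar y_1,y_2,\dots,y_{k-1})$ from its goal cell. *We are free to choose the part $c$ of $y_1$ and the labels $a$ of each item.*

**Definition 3.1 (Balanced function).** A function of tags is *balanced* if it takes each value on equally many items and cells.

For $1\le t\le L$, put $g_t=(y'_1,\dots,y'_{t-1})$. Define $j_t,i_t,z_t$ by Table 2, and let $z'_t=\sigma_{a_t}(z_t)$.

| | $j_t$ | $i_t$ | $z_t$ |
|---|---|---|---|
| $t<L$ | $(g_t;\,x_{t+1},\dots,x_k)$ | $(y;\,a_1,\dots,a_{t-1})$ | $y_t$ |
| $t=L$ | $(y;\,a_1,\dots,a_{L-1})$ | $(g_L;\,x_{k-1},x_k)$ | $x_k$ |

*Table 2: The functions used in step $t$.*

In both rows, each of $j_t$ and $i_t$ determines $g_t$, and $i_t$ determines $z_t$. Neither $j_t$ nor $i_t$ involves $a_t,\dots,a_L$.

**Lemma 3.1 (Routing criterion).** *If $(j_t,z'_t)$ and $(i_t,a_t)$ are balanced for every $t\le L$, then the twisted table solves the instance.*

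*Proof.* Associate with each tag the blocks
$$B_t=j_t\quad(t\le k-2),\qquad B_{k-1}=(g_L,x'_k),\qquad B_k=(\bar y_1,y_2,\dots,y_{k-1}).$$
For a cell, these are the blocks that contain it. For an item, $B_1$ contains its start and $B_k$ contains its goal.

The pair $(B_t,B_{t+1})$ is a function of $(j_t,z'_t)$ for $t\le k-3$, of $(i_L,a_L)$ for $t=k-2$, and of $(j_L,z'_L)$ for $t=k-1$. It is therefore balanced. So, after round $t<k$, we can place the items having a given pair bijectively on the cells of $B_t\cap B_{t+1}$. With these placements, round $t$ moves each item only within its block $B_t$. ∎

### 3.3 Approximate Balance

An instance defines *demand graphs* of types $1,\dots,L$, whose edges are items.

- For $t<L$ there is one graph for each value of $(\bar y_1,y_2,\dots,y_t)$. An item with that value joins $(x_{t+1},\dots,x_k)$ to $(y_{t+1},\dots,y_{k-1})$.
- For $t=L$ there is one graph for each value of $(\bar y_1,y_2,\dots,y_{k-2},x_k)$. An item with that value joins $y_{k-1}$ to $x_{k-1}$.

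Each item lies in exactly $L$ demand graphs, and these graphs do not depend on our choices. Let $p_t$ be $N$ divided by the total number of pairs of opposite vertices in the graphs of type $t$. For every $t$, the corresponding level is
$$\Delta=N/(m^2M^{k-2})=4^LKs .$$

**Lemma 3.2 (Random demands are uniform).** *For all but a $1/N$ fraction of the instances, every demand graph of each type $t$ is $(p_t,\varepsilon/2)$-uniform.*

*Proof.* Fix a demand graph and a nonempty small set $S$. By (1), $\mu:=p_t\kappa(S)\ge K_0|S|\ln N$.

The size of $\partial S$ is the sum of two counts of the form $|\pi(X)\cap Y|$, according to which end of the edge lies in $S$. Here $X$ and $Y$ are unions of sites. Since sites have $(1\pm3/K)K$ cells, the two means add up to $(1\pm\varepsilon/4)\mu$. By (T3), both counts are within $\varepsilon\mu/8$ of their means except with probability
$$4e^{-\varepsilon^2\mu/300}\le N^{-4|S|}.$$
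There are at most $kN$ graphs, each with at most $N$ vertices. The total failure probability is at most $kN\sum_{r\ge1}N^{-3r}\le1/N$. ∎

We next divide the items into $U$ classes. The level falls to the constant order $\Delta/U=K/Q^L$, where independent choices would leave isolated vertices. Avoiding this is what allows us to pay for only one logarithm.

**Lemma 3.3 (Simultaneous splitting).** *For every $L$ and $0<\varepsilon\le1/3$ there is a $\Delta_0$ with the following property. Suppose that:*

- *each item is an edge in at most $L$ graphs of a family;*
- *each graph $G$ in the family is $(p_G,\varepsilon/2)$-uniform of level at least $U\Delta_0$, where $U$ is a power of two;*
- *the items are divided into groups, all but at most one of size divisible by $U$.*

*Then repeated halving within each group can assign strings of $\log_2U$ bits so that, for every $G$ and every string, the edges of $G$ with that string form a $(p_G/U,\varepsilon)$-uniform graph.*

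*Proof.* Consider a single halving. Assume that the graphs are uniform with error at most $1/3$ and level at least $\Lambda$, and that at most one group has odd size. Let $\Lambda$ be large in terms of $L$, and put $\delta=\Lambda^{-1/4}$. We show that the groups can be halved so that each bit receives a fraction $(1\pm\delta)/2$ of every cut.

The graphs are connected, so every cut is a disjoint union of *bonds*, that is, cuts with both sides connected. It suffices to treat bonds. Let a bond have $b$ edges and small side $S$. By (1), $\operatorname{vol}S\le3b$. Hence $|S|\le3b/\Lambda$, $b\ge\Lambda/3$, and the degrees in $S$ sum to at most $4b$.

We count the bonds of size $b$ through a given edge of a given graph. Choose the end of the edge that lies in $S$, and explore $S$ by breadth-first search. The search inspects at most $4b$ edge ends. The set $S$ is determined by which inspections add a vertex, and at most $3b/\Lambda$ of them do. So the number of such bonds is at most
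$$2(4\Lambda)^{3b/\Lambda}\le e^{\delta^2b/32}. \tag{2}$$

Pair up the items in each group, and toss one coin per pair to decide which member gets bit $0$. The unpaired item, if there is one, gets bit $0$. Call a bond of size $b$ *bad* if the number of its edges with bit $0$ is not $(1\pm\delta)b/2$. That number has mean within $1/2\le\delta b/4$ of $b/2$. By Hoeffding's inequality, the bond is bad with probability at most $2e^{-\delta^2b/8}$.

Give this event the value $x=e^{-\delta^2b/16}$. By (2), the values of all bonds through a given item sum to at most
$$L\sum_{b\ge\Lambda/3}e^{-\delta^2b/32}\le\delta^2/200 .$$
An event that shares a coin with a bond of size $b$ involves one of at most $2b$ items. The product in (T4) is therefore at least $e^{-\delta^2b/50}$. Since $\delta^2b\ge\sqrt\Lambda/3$ is large,
$$2e^{-\delta^2b/8}\le e^{-\delta^2b/16}\,e^{-\delta^2b/50}.$$
By (T4), some outcome has no bad bond.

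Now repeat the halving separately within each class obtained so far. The bound $\Lambda$ halves at each stage and stays at least $\Delta_0$, so the successive values of $\delta$ sum to $O(\Delta_0^{-1/4})$. For large $\Delta_0$, the uniformity error never exceeds $\varepsilon$. ∎

For the algorithm, list only the bonds with $b\le200\,\delta^{-2}\ln N$. The search behind (2) lists them in polynomial time. The values of the remaining events sum to at most $LN^{-4}$. So (T4) performs each halving in expected polynomial time, with at most that failure probability.

### 3.4 Exact Balance

The next lemma corrects two families of counts at once while changing only a reserved set of items.

**Lemma 3.4 (Exact relabeling).** *Let $0<\rho\le1$ and $\eta=\rho/2000$, and let $Z$ carry the permutations of (T2). Let $J$ and $I_z$ $(z\in Z)$ be disjoint finite sets, with the $I_z$ of equal size. Suppose that $D_J=p|I_z|$ and $D_I=p|J|$ are both at least $1/\eta$.*

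*Consider items and cells, each carrying values $j\in J$, $i\in\bigcup_z I_z$ and a label $a\in\mathbb Z_4$. Write $z$ for the index with $i\in I_z$, and $z'=\sigma_a(z)$. Some items are designated as free. Assume that:*

*(a) $j$ and $i$ are each balanced;*

*(b) each value of $(j,z')$ occurs on $(1\pm\eta)D_J$ cells, and each value of $(i,a)$ on $(1\pm\eta)D_I/4$ cells;*

*(c) each value of $(j,z,a)$ occurs on $(1\pm\eta)D_J/4$ items, and each value of $(i,a)$ on $(1\pm\eta)D_I/4$ items;*

*(d) for each $(z,a)$, the free items with these values, viewed as edges $ji$, form a $(\rho p/4,\eta)$-uniform graph $G_{z,a}$ with sides $J$ and $I_z$.*

*Then adding $1$ to the labels of suitable free items makes both $(j,z')$ and $(i,a)$ balanced.*

*Proof.* We first decide how many items should have each value of $(j,z,a)$, and then select the items to change.

*Choosing the counts.* Fix $j$. We seek a weighting of $H_Z$ whose sum at each left vertex $z$ is the number of items with $(j,z)$, and whose sum at each right vertex $z'$ is the number of cells with $(j,z')$. The two totals agree by (a). By (b) and (c), the constant weighting $D_J/4$ misses each prescribed sum by at most $\eta D_J$.

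By (T2), the cut condition of (T1) holds for these errors with $\lambda=4\eta D_J$. Hence there is an integer weighting $f_j$ with the prescribed sums and
$$|f_j-D_J/4|\le4\eta D_J+1\le5\eta D_J .$$

Let $W(z,a)$ be the number of cells with $(z,a)$. By (b), it equals $(1\pm\eta)|J|D_J/4$. Put $F=\sum_jf_j-W$. Its right vertex sums vanish by construction, and its left vertex sums vanish because $i$ is balanced. Also $|F|\le|J|\beta$, where $\beta=\lceil6\eta D_J\rceil\le7\eta D_J$.

We split $F$ by the usual integer decomposition argument. Suppose an integer weighting $F'$ has zero vertex sums and $|F'|\le r\beta$. Then $X=F'/r$ has zero vertex sums, $|X|\le\beta$ and $|F'-X|\le(r-1)\beta$. By (T1), some integer $X$ has these properties too. Induction gives $F=\sum_jF_j$, where each $F_j$ is integral, has zero vertex sums and satisfies $|F_j|\le\beta$.

Put $n_j=f_j-F_j$. It has the same vertex sums as $f_j$, and
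$$\sum_jn_j=W,\qquad|n_j-D_J/4|\le12\eta D_J. \tag{3}$$

*Selecting the items.* Fix $z$ and consider only the items with this value. For $v=j\in J$, put $D(v)=D_J$ and $T_a(v)=n_j(z,a)$. For $v=i\in I_z$, put $D(v)=D_I$ and let $T_a(v)$ be the number of cells with $(i,a)$.

Let $E_a(v)$ be the current number of items at $v$ with label $a$, minus the target $T_a(v)$. By (a)–(c), the vertex sums of $n_j$, and (3),
$$|E_a(v)|\le13\eta D(v),\qquad\sum_aE_a(v)=0,\qquad E_a(J)=E_a(I_z).$$

Round the half-degrees of $G_{z,3}$ to integers $u_3(v)$ so that each side totals $\lfloor e/2\rfloor$, where $e$ is the number of edges of that graph. Put $u_a=u_3+E_0+\dots+E_a$ for $a=0,1,2$. Then, for all $a\in\mathbb Z_4$,
$$u_a-u_{a-1}=E_a,\qquad u_a(J)=u_a(I_z).$$

We claim that $G_{z,a}$ has a subgraph with degrees $u_a$. Let $\delta(v)=u_a(v)-\frac12\deg_{G_{z,a}}(v)$. By (d),
$$|\delta(v)|\le\tfrac12+\tfrac14\eta\rho D(v)+39\eta D(v)\le40\eta D(v).$$
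Since $\delta(J)=\delta(I_z)$, the weights
$$\frac{\delta(j)}{|I_z|}+\frac{\delta(i)}{|J|}-\frac{\delta(J)}{|J||I_z|}$$
on all pairs $(j,i)$ have vertex sums $\delta$. Each has absolute value at most $120\eta p$. Therefore every vertex set $S$ of $G_{z,a}$ satisfies
$$|\delta(S\cap J)-\delta(S\cap I_z)|\le120\eta p\,\kappa(S)\le\tfrac12(1-\eta)\tfrac{\rho p}{4}\kappa(S)\le\tfrac12|\partial S|.$$
Apply (T1) with $\lambda=1/2$ and add $1/2$ to each weight. This gives weights in $[0,1]$ with vertex sums $u_a$, and integrality proves the claim.

For each $a$, add $1$ to the labels of the items in this subgraph. The number of items at $v$ with label $a$ changes by $u_{a-1}(v)-u_a(v)=-E_a(v)$, so it becomes $T_a(v)$. Once this is done for every $z$, the function $(i,a)$ is balanced. The right vertex sums of the $n_j$ show that $(j,z')$ is balanced as well. ∎

### 3.5 The Algorithm

*Proof of Theorem 3.1.* Take an instance that satisfies Lemma 3.2. Group the items by the final block of their goal and apply Lemma 3.3 to the demand graphs. This is possible because $\Delta/U=K/Q^L\ge\Delta_0$.

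Read each item's bit string as its value of $c$, followed by its *initial labels* $a$, followed by a *rank* in $[Q^L]$. The function $j_1=x$ is balanced because items correspond to their starting cells. The function $i_1=y$ is balanced because $c$ was assigned to items and to cells by repeated halving of sets of equal size.

We now perform steps $t=1,\dots,L$. Step $t$ changes only $a_t$, and its free items are those with rank in $(Q^{t-1},Q^t]$. It starts with $j_t$ and $i_t$ balanced and makes $(j_t,z'_t)$ and $(i_t,a_t)$ balanced. By Table 2, each of $j_{t+1}$ and $i_{t+1}$ is a function of one of these two pairs, so the next step can start. Later steps do not disturb either pair.

To perform step $t$, apply Lemma 3.4 separately for each value $g$ of $g_t$, to the items and cells with that value. Let $J$ be the set of values of $j_t$ compatible with $g$. Let $I_z$ be the set of values of $i_t$ compatible with $g$ and with $z_t=z$. Put
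$$\theta=Q^{t-1-L},\qquad\rho=(Q-1)\theta,\qquad p=\frac{p_t}{s\,4^{t-1}} .$$
Thus $\rho$ is the fraction of ranks that are free, and $\theta$ is the fraction below them. Both $k\theta$ and $\varepsilon$ are at most $\rho/10^4$. Direct calculation gives
$$(D_J,D_I)=\begin{cases}(4^LK,\ 4^{L-t+1}mK)&t<L,\\ (4K,\ 4^LK)&t=L.\end{cases}$$
Both exceed $1/\eta$ for large $K_0$. Hypothesis (a) is already known, and we check the other three.

*Hypothesis (b).* Each value of $(j_t,z'_t)$ occurs on exactly $D_J/K$ sites, and each value of $(i_t,a_t)$ on exactly $D_I/(4K)$ sites. Every site has $(1\pm3/K)K$ cells, and $3/K\le\eta$.

*Hypothesis (d).* We prove a little more. Imagine that every item has its initial labels, shifted in the first $t-1$ positions by one fixed vector $e$. Fix $z$, a value of $a_t$, and a set containing a fraction $\varphi$ of the ranks.

> $(*)$ The items with these data and with $g_t=g$ form a $(\varphi p/4,\varepsilon)$-uniform graph with sides $J$ and $I_z$.

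To see this, also fix the shifted values of $a_1,\dots,a_{t-1}$. Together with $g$ and $z$, they determine $c$ and a single demand graph of type $t$. The items in question are the edges of that graph in $4^{L-t}\varphi Q^L$ of the $U$ classes. So they form a graph that is uniform with error $\varepsilon$ and density
$$4^{L-t}\varphi Q^Lp_t/U=\varphi p/4 .$$
As $a_1,\dots,a_{t-1}$ vary, these graphs share one side and partition the other. The shared side is $J$ if $t<L$ and $I_z$ if $t=L$. Taking their union proves $(*)$.

The free items still have their initial labels. Hence (d) follows from $(*)$ with $e=0$ and $\varphi=\rho$.

*Hypothesis (c).* The counts in (c) are the degrees in the graph of all items with the given $g,z,a_t$. Items of rank above $Q^{t-1}$ still have their initial labels. Every other item has been shifted by $0$ or by one of $t-1$ unit vectors.

For a lower bound on the degrees, apply $(*)$ to the high ranks with $e=0$. For an upper bound, apply it to all ranks with $e=0$ and to the low ranks with each unit vector, and add. Each degree, divided by $D_J/4$ or $D_I/4$ as appropriate, then lies between
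$$(1-\varepsilon)(1-\theta)\quad\text{and}\quad(1+\varepsilon)(1+k\theta).$$
Both numbers are within $3\rho/10^4<\eta$ of $1$.

All steps therefore succeed, and Lemma 3.1 gives the shuffles. The computation consists of fewer than $U=O(\log N)$ halvings and polynomially many network flow problems. ∎

Omitting round $k$ gives the colored version: $k-1$ rounds sort almost every instance by color, where the colors are the final blocks.

## 4 Shuffle Counts for the Rubik $R$-D Table

We return to the ordinary table $[n]^R$, with $N=n^R$, and count shuffles of single axis-parallel lines, performed in any order. Szegedy and Yu [1] obtain $(2^R-1)n^{R-1}$. The Beneš recursion [2] sorts any box by rounds along the axes $R,\dots,2,1,2,\dots,R$, which gives $(2R-1)n^{R-1}$. Although almost no instance can do without an entire round, for $R\ge4$ most instances allow several rounds to be almost empty.

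**Theorem 4.1 (Worst-case and typical shuffle counts).** *Fix $R\ge2$ and let $n\to\infty$.*

*(a) Some instances need $(2R-1-o(1))n^{R-1}$ line shuffles.*

*(b) Almost all instances need at least $(R-o(1))n^{R-1}$ line shuffles and can be solved with $(R+2+o(1))n^{R-1}$.*

*Proof.* In this proof, $x,y\in[n]^R$ denote the start and goal of an item.

(a) Let $q=\lfloor n^{1/(R-1)}\rfloor$, and consider the subtable of side $q^{R-1}=(1-o(1))n$. Write its $i$th coordinate as a list of digits $w_{ij}\in[q]$, $j\ne i$. Send $x$ to the cell $y$ with $y_{ij}=x_{ji}$, and fix the items outside the subtable. All but $o(N)$ items must then change every coordinate.

Take a solution with $T\le2Rn^{R-1}$ shuffles. Suppose that one of these items takes part in at most $2R-2$ of them. Then there are two axes along each of which it is shuffled exactly once, say $i$ before $j$. Just before its shuffle along $j$, it sits in a cell $w$ with $w_i=y_i$ and $w_j=x_j$. In particular, $w_{ij}=w_{ji}$.

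On any line along $j$, at most $Rn/q$ cells satisfy this equation for some $i$. So at most $TRn/q=o(N)$ items are of this kind. Each shuffle involves $n$ items, and hence $Tn\ge(2R-1-o(1))N$.

(b) The expected number of items that keep some coordinate is at most $RN/n$. So in almost all instances, all but $o(N)$ items take part in at least $R$ shuffles. This gives the lower bound.

For the upper bound, fix a small $\delta>0$ and put $n'=\lfloor(1-\delta)n\rfloor$. Call an item *early* if $y_1\le n'$. Represent each early item by a hyperedge with the $R$ vertices
$$(t;\ y_2,\dots,y_t,\ x_{t+1},\dots,x_R),\qquad t=1,\dots,R.$$
Each degree is hypergeometric with mean $n'$, and each codegree is hypergeometric with mean at most $1$. By (T3), almost all instances have degrees at most $(1-\delta/2)n$ and codegrees at most $\ln^2n$.

By the Pippenger–Spencer theorem [15], in the maximum-degree form of [16], an $R$-uniform multihypergraph with degrees at most $D$ and codegrees $o(D)$ has a proper edge coloring with $(1+o(1))D$ colors. Thus the early items can be properly colored with colors $\chi\in[n]$.

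Perform rounds along the axes $1,2,\dots,R,1$. In round $t\le R$, move each early item to $(\chi,y_2,\dots,y_t,x_{t+1},\dots,x_R)$. These cells are distinct because the coloring is proper. In the last round, move each early item to its goal. The other items always take the remaining cells of their lines.

The other items now fill the box $w_1>n'$. Sort this box by the Beneš recursion, which uses axis $1$ once. This takes $n^{R-1}+2(R-1)(n-n')n^{R-2}$ shuffles. The total is at most $(R+2+2R\delta)n^{R-1}$ for large $n$, and $\delta$ was arbitrary. ∎

## 5 Conclusion and Discussion

Preparation is unavoidable when a table must solve every instance, and also when its rounds follow the axes. For typical instances on a twisted table it can be dropped. For every fixed $k\ge3$, this reduces the necessary block size from order $N^{1/\lceil k/2\rceil}$ to $\Theta((N\log N)^{1/k})$. Several questions remain open.

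**Constants.** Our constant $C_k$ is far too large for practical use. What is the least constant for three rounds, and what happens when $k$ grows with $N$?

**Two partitions.** A planar Rubik Table alternates between two partitions, whereas the twisted table uses $k$ of them. Can the same width be reached by alternating the rows and columns of a table with missing cells?

**The ordinary table.** Theorem 4.1 and the Beneš bound place the typical number of shuffles, divided by $n^{R-1}$, asymptotically between $R$ and $\min(R+2,\,2R-1)$. We have not determined its value.
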